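\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}[1]{\mathbb{E}[#1]}
\newcommand{\smin}{\bar\sigma_{\min,*}}
\newcommand{\smax}{\bar\sigma_{\max,*}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
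\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\SRPFL}{\texttt{SRPFL}}
\newcommand{\FedRep}{\texttt{FedRep}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Logarithmic Speedup for\\ Straggler-Resilient Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{federated learning}, clients differ both in the data they hold and in how fast they compute. The \SRPFL{} method of Tziotis, Shen, Pedarsani, Hassani and Mokhtari addresses both differences by learning a shared representation from a growing set of fast clients. Its main guarantee, a logarithmic speedup over \FedRep{}, rests on a contraction inequality with a long proof. We give a short proof of the inequality and of the speedup, keeping the sub-Gaussian design, batch size, step size and success probability. The argument uses two properties of a least-squares residual. It is orthogonal to the fitted features, so the orthonormalization step needs no estimate. Its noise part is conditionally independent of the fitted coefficients, so the noise averages out across clients without splitting the batch. The only concentration tools are Bernstein's inequality on a net and a chi-square tail bound.
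\end{abstract}

\section{Introduction}

Federated Learning (FL) trains models on data that stay with the clients. Two obstacles arise: (i) \textit{data heterogeneity}, because no single model suits every client, and (ii) \textit{system heterogeneity}, because a round lasts as long as its slowest participant. Tziotis et al.~\cite{tziotis} proposed Straggler-Resilient Personalized Federated Learning (\SRPFL{}) to handle both. For linear representations they show that each round contracts the distance to the true representation, up to a noise term of order $1/\sqrt n$ with $n$ participants. They deduce a logarithmic speedup over \FedRep{}~\cite{collins}.

In this paper we give a much shorter route to these two results. The proof of contraction in~\cite{tziotis} takes eight lemmas, followed by a long estimate of the triangular factor in a QR decomposition. The speedup is then obtained by computing optimal switching points between stages. We summarize our contributions below.

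\begin{enumerate}
\item \textbf{No Analysis of the QR Step.} By the normal equations, the gradient is exactly orthogonal to the current representation. Orthonormalization therefore cannot amplify the error, and contraction reduces to one estimate of the gradient.
\item \textbf{One Gradient Estimate.} We split each residual into a signal part and a noise part. One uniform concentration lemma controls the first, and the second is conditionally Gaussian. Neither step requires a client's head to be independent of its batch.
\item \textbf{Logarithmic Speedup.} Stages of equal length and a two-line induction replace the optimal switching points. Our contraction inequality has better constants, and these also make the speedup uniform over the range of target accuracies.
\end{enumerate}

\subsection{Related Work}

\noindent\textbf{Data heterogeneity.}
The iteration studied here is \FedRep{}, which Collins et al.~\cite{collins} analyzed without noise. Nayer and Vaswani~\cite{nayer} studied it as AltGDmin. The simplest analysis we know is that of Vaswani~\cite{vaswani}, extended to noisy labels by Singh and Vaswani~\cite{singh}. Their bounds depend more mildly on the rank $k$. However, they assume a Gaussian design, separate batches for the head and the gradient, and an initial distance $\OO(1/(\sqrt k\kappa^2))$, so they do not give the theorem of~\cite{tziotis}. They also bound the QR factor through the norm of the gradient, and they bound the smallest singular value of the fitted heads. Our proof needs neither step.

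Zhang et al.~\cite{zhang} observed that the usual noise term is biased when one batch serves both updates, and they split the batch to remove the bias. Splitting remains in use in recent work~\cite{toso}. For Gaussian noise, our decomposition shows that the component responsible for the bias is absorbed by the fit and does not appear in the residual.

Our ingredients have precedents. Orthogonality of a least-squares gradient to the current subspace is used in the derivation of GROUSE by Balzano, Nowak and Recht~\cite{grouse}. Independence of coefficients and residuals is the classical fact about the Gaussian linear model. Our expansion of the fitted heads follows~\cite{jain,collins,tziotis}. Controlling data-dependent iterates by a uniform bound is familiar from matrix sensing~\cite{jain}.

\medskip
\noindent\textbf{System heterogeneity.}
Doubling a set of fast participants was proposed by Reisizadeh et al.~\cite{flanp} for homogeneous data, and carried over to shared representations in~\cite{tziotis}. We keep the algorithm and the timing model of the latter. All our references to its statements and proofs are to the arXiv version of June 2022.

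\section{Problem Formulation and Setup}

We first recall the model of~\cite{tziotis}. Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, $\dagger$ is the pseudoinverse, and logarithms are natural.

\medskip
\noindent\textbf{Low Dimensional Common Representation.}
Each client $i\in[M]$ can draw independent samples $(\x,y)\in\mathbb R^d\times\mathbb R$ with
\[
y=\x^\top\B^*\w_i^*+z,\qquad z\sim\mathcal N(0,\sigma^2)\ \text{independent of }\x.
\]
The representation $\B^*\in\mathbb R^{d\times k}$ is shared, and the head $\w_i^*\in\mathbb R^k$ is personal. The goal is to learn the column space of $\B^*$.

\medskip
\noindent\textbf{System Heterogeneity Model.}
The server contacts $N\ge2$ clients, whose computation times are $\mT_1\le\dots\le\mT_N$ in increasing order. A round that uses the fastest $n$ of them takes time $\mT_n+\mC$, where $\mC$ is the communication cost. The contacted clients and their speeds may change between stages or rounds, independently of the data.

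\section{Straggler-Resilient Personalized FL}

Let $N=2^Jn_0$. \SRPFL{} runs in stages $r=0,\dots,J$. Stage $r$ consists of $\tau_r$ rounds with the fastest $n_r=2^rn_0$ clients, and starts from the representation left by the previous stage. The procedure ends once the target accuracy is guaranteed. The benchmark \FedRep{} performs the same updates with all $N$ clients in every round.

\section{\SRPFL{} in the Linear Representation Learning Case}

Consider a round that starts from a matrix $\B\in\mathbb R^{d\times k}$ with orthonormal columns, and label its participants $1,\dots,n$. Client $i$ draws one fresh batch of $m$ samples, written as $\y_i=\X_i\B^*\w_i^*+\z_i$ with $\X_i\in\mathbb R^{m\times d}$. It fits its head by least squares and takes a gradient step in $\B$ on the same batch. The server averages the results and computes a QR decomposition:
\begin{equation}\label{eq:update}
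\w_i=(\X_i\B)^\dagger\y_i,\qquad
\D=\frac1{mn}\sum_{i=1}^n\X_i^\top(\y_i-\X_i\B\w_i)\w_i^\top,\qquad
\B+\eta\D=\B^+\R .
\end{equation}
As in the analysis of~\cite{tziotis}, the next round always starts from the orthonormal factor $\B^+$. We write $\B^t$ for the representation after $t$ rounds. The initial matrix $\B^0$ may be the method-of-moments estimate of~\cite{tziotis}, or any other orthonormal matrix independent of the later batches. We condition on it throughout.

\begin{definition}
For $\B_1,\B_2\in\mathbb R^{d\times k}$ with orthonormal columns, the principal angle distance is $\dist(\B_1,\B_2):=\norm{(\I-\B_1\B_1^\top)\B_2}$.
\end{definition}

This is the sine of the largest principal angle. It equals $\norm{\B_1\B_1^\top-\B_2\B_2^\top}$, so it is a metric on column spaces, and $\sigma_{\min}^2(\B_1^\top\B_2)=1-\dist^2(\B_1,\B_2)$.

\subsection{Theoretical Results}

Put $\delta_t:=\dist(\B^t,\B^*)$ and $E_0:=1-\delta_0^2$, and suppose $E_0>0$. Let $\smin^2$ and $\smax^2$ be the smallest and largest eigenvalues of $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\w_i^*\w_i^{*\top}$, taken over all possible participating sets with $n_0\le|\mathcal I|\le N$. Let $\kappa:=\smax/\smin$. The assumptions are those of~\cite{tziotis}.

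\begin{assumption}[Sub-Gaussian design]\label{as:1}
The feature vectors are i.i.d.\ and centered, with $\Ex{\x\x^\top}=\I$ and $\Ex{e^{\p^\top\x}}\le e^{\norm{\p}^2/2}$ for every $\p\in\mathbb R^d$.
\end{assumption}
\begin{assumption}[Client diversity]\label{as:2}
$\smin>0$.
\end{assumption}
\begin{assumption}[Client normalization]\label{as:3}
$\B^{*\top}\B^*=\I$, and $\norm{\w_i^*}=\sqrt k$ for every client.
\end{assumption}

The $k\times k$ matrices that define $\smax$ have trace $k$, so $\smax\ge1$.

\medskip
\noindent\textbf{Wall Clock Time.}
If \FedRep{} runs for $T_{FR}$ rounds, the expected running times are
\[
\Ex{T_{\textit{SRPFL}}}=\sum_{r=0}^J\tau_r\big(\Ex{\mT_{n_r}}+\mC\big),\qquad
\Ex{T_{\textit{FedRep}}}=T_{FR}\big(\Ex{\mT_N}+\mC\big).
\]
We count rounds as in~\cite[Appendix B]{tziotis}. A contraction inequality is iterated from the initial bound $\delta_0\le1$, and each method stops when the resulting bound reaches the target accuracy. The comparison is thus between guaranteed running times. Proposition~\ref{prop:actual} adds a lower bound for the actual iterates of \FedRep{}.

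\medskip
\noindent\textbf{Contraction Inequality.}
The first theorem describes the progress made in each round.

\begin{theorem}\label{thm:contraction}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $0<\eta\le1/(8\smax^2)$, and let
\[
m\ge c_0\,\frac{(1+\sigma^2)k^3\kappa^4}{E_0^2}\max\{\log N,\ d/n_0\}
\]
for a sufficiently large absolute constant $c_0$. Put $a:=\frac12\eta E_0\smin^2\le\frac1{16}$ and $\beta:=e^{-90\min\{d,\,k^2\log N\}}$. With probability at least $1-T\beta$, each of the first $T$ rounds satisfies
\begin{equation}\label{eq:sharp}
\delta_{t+1}\le(1-a)\,\delta_t+\frac a2\sqrt{\frac{n_0}{n}},
\end{equation}
where $n\in[n_0,N]$ is the number of participants in that round. In particular,
\begin{equation}\label{eq:orig}
\delta_{t+1}\le\sqrt{1-a}\;\delta_t+\frac{a}{\sqrt{\frac n{n_0}(1-a)}}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:orig} is Theorem~4.5 of~\cite{tziotis}. The proof is in Appendix~\ref{app:A}.

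\medskip
\noindent\textbf{Logarithmic Speedup.}
Following~\cite{tziotis}, the target accuracy is a multiple of the fixed point of~\eqref{eq:orig} at $n=N$:
\begin{equation}\label{eq:eps}
\epsilon=\hat c\,\frac{a}{\sqrt{\frac N{n_0}(1-a)}\,\big(1-\sqrt{1-a}\big)},\qquad 1<\hat c<\sqrt2,\qquad L:=\log\frac1{\hat c-1}.
\end{equation}
The regime of interest is $n_0\ll N$; indeed $\epsilon>1$ when $N\le4n_0$. We assume $N\ge32n_0$.

\begin{theorem}\label{thm:speedup}
In the setting of Theorem~\ref{thm:contraction}, let the $N$ computation times in each stage be independent and exponential with rate $\lambda$, let $\mC=c/\lambda$, and let $\epsilon$ be given by~\eqref{eq:eps}. Let \SRPFL{} double its participants every $\lceil2/a\rceil$ rounds until it uses all $N$ clients or stops. Then, with constants depending only on $c$:
\begin{enumerate}
\item[(a)] If the rounds of both methods are counted by~\eqref{eq:orig}, then
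\[
\frac{\Ex{T_{\textit{SRPFL}}}}{\Ex{T_{\textit{FedRep}}}}=\OO\Big(\frac{L}{\log(N/n_0)+L}\Big).
\]
\item[(b)] If the rounds of both methods are counted by~\eqref{eq:sharp}, then
\[
\frac{\Ex{T_{\textit{SRPFL}}}}{\Ex{T_{\textit{FedRep}}}}=\OO\Big(\frac1{\log N}\Big)=\OO\Big(\frac{L}{\log N+L}\Big).
\]
\end{enumerate}
\end{theorem}

Theorem~4.6 of~\cite{tziotis} is the bound $\OO(L/(\log N+L))$. Its proof counts rounds by~\eqref{eq:orig} and treats $n_0$ as a constant, writing $\log N$ for $\log(N/n_0)$. Part~(a) is that result with the dependence on $n_0$ made explicit. Part~(b) gives the same bound, and a stronger one, uniformly in $n_0$ and $\hat c$. The proof is in Appendix~\ref{app:B}.

\appendix

\section{Appendix: The Contraction Inequality}\label{app:A}

We use two standard tail bounds. The first is Bernstein's inequality~\cite[Corollary~2.8.3]{vershynin}: an average of $\ell$ independent centered variables with sub-exponential norms $\OO(1)$ exceeds $s\in(0,1]$ in absolute value with probability at most $2e^{-\Omega(\ell s^2)}$. The second says that a centered Gaussian vector $\mathbf g$, whose covariance has rank at most $\ell$ and norm at most $\nu$, satisfies
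\begin{equation}\label{eq:chi}
\mathbb P\big(\norm{\mathbf g}^2>s\big)\le2^{\ell/2}e^{-s/(4\nu)}.
\end{equation}
This is Markov's inequality together with $\Ex{e^{\chi_\ell^2/4}}=2^{\ell/2}$.

Fix a round, and condition on the past and on the set of participants. Then $\B$ is deterministic and the batches are independent. Write $\delta=\dist(\B,\B^*)$ and $\delta^+=\dist(\B^+,\B^*)$. Split each true regressor along the current subspace:
\[
\B^*\w_i^*=\B\bv_i+\bu_i,\qquad \bv_i:=\B^\top\B^*\w_i^*,\qquad \bu_i:=(\I-\B\B^\top)\B^*\w_i^*.
\]
Let $\bU$, $\V$ and $\W$ have columns $\bu_i/\sqrt n$, $\bv_i/\sqrt n$ and $\w_i/\sqrt n$. Directly from the definitions,
\begin{equation}\label{eq:basic}
\norm{\bu_i}\le\sqrt k\,\delta,\quad \norm{\bv_i}\le\sqrt k,\quad \norm{\bU}\le\smax\delta,\quad
(1-\delta^2)\smin^2\I\preceq\V\V^\top\preceq\smax^2\I.
\end{equation}
With infinitely many samples, the direction $\D$ in~\eqref{eq:update} would be $\bU\V^\top$. The first lemma, which is deterministic, shows that only their difference has to be estimated.

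\begin{lemma}\label{lem:algebra}
We have $\norm{\R^{-1}}\le1$ and
\[
\delta^+\le\big(1-\eta(1-\delta^2)\smin^2\big)\delta+\eta\norm{\D-\bU\V^\top}.
\]
\end{lemma}
\begin{proof}
The normal equations $(\X_i\B)^\top(\y_i-\X_i\B\w_i)=0$ give $\B^\top\D=0$. Hence $\R^\top\R=\I+\eta^2\D^\top\D\succeq\I$, which is the first claim. The projection $\bPi:=\I-\B^*\B^{*\top}$ annihilates each $\B\bv_i+\bu_i$, so $\bPi\bU=-\bPi\B\V$. Therefore
\[
\delta^+=\norm{\bPi(\B+\eta\D)\R^{-1}}\le\norm{\bPi\B(\I-\eta\V\V^\top)}+\eta\norm{\D-\bU\V^\top}.
\]
Now use $\norm{\bPi\B}=\delta$, the last bound in~\eqref{eq:basic}, and $\eta\smax^2\le1$.
\end{proof}

Let $\Sig_i:=\X_i^\top\X_i/m$. The next lemma is uniform over a separate vector for each client, so it applies to vectors that depend on the data.

\begin{lemma}\label{lem:net}
Fix subspaces $\cS_1,\cS_2\subseteq\mathbb R^d$ and $s\in(0,1]$. For an absolute constant $c_1>0$, with probability at least $1-2\cdot9^{\dim\cS_1+n\dim\cS_2}e^{-c_1mns^2}$,
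\[
\Big|\frac1n\sum_{i=1}^n\p^\top(\Sig_i-\I)\q_i\Big|\le s\norm{\p}\max_i\norm{\q_i}
\qquad\text{for all }\p\in\cS_1\text{ and }\q_1,\dots,\q_n\in\cS_2.
\]
\end{lemma}
\begin{proof}
The sum is a bilinear form on $\cS_1\times\cS_2^n$, where $\cS_2^n$ carries the norm $\max_i\norm{\q_i}$. By comparing volumes, the unit ball of any $\ell$-dimensional normed space has a $\frac14$-net of at most $9^\ell$ points. Moving both arguments to such nets changes the form by at most half its norm, so the norm is at most twice the maximum on the nets. At a fixed pair of net points, the form is an average of $mn$ independent centered variables $(\p^\top\x)(\q_i^\top\x)-\p^\top\q_i$. As centered products of sub-Gaussian variables, these have sub-exponential norm $\OO(1)$~\cite[Section~2.7]{vershynin}. Apply Bernstein's inequality at level $s/2$ and take a union bound.
\end{proof}

We can now estimate the gradient.

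\begin{lemma}\label{lem:gradient}
Under the hypotheses of Theorem~\ref{thm:contraction}, with probability at least $1-\beta$,
\[
\eta\norm{\D-\bU\V^\top}\le\frac a2\Big(\delta+\sqrt{n_0/n}\Big).
\]
\end{lemma}
\begin{proof}
Put $\gamma:=E_0/(44\kappa^2)$ and $c_2:=c_0/44^2$, so that
\begin{equation}\label{eq:m}
m\gamma^2\ge c_2(1+\sigma^2)k^3\max\{\log N,\ d/n_0\}.
\end{equation}
Let $\cS$ be the span of the columns of $\B$ and $\B^*$, so $\dim\cS\le2k$. Let $\bP_i$ be the orthogonal projection onto the column space of $\X_i\B$. If $\sigma=0$, the bounds on the noise below hold trivially.

\medskip
\noindent\emph{Good events.} Consider
\begin{align*}
\cE_1:&\quad |\p^\top(\Sig_i-\I)\q|\le\tfrac{\gamma}{\sqrt k}\norm{\p}\norm{\q}&&\text{for all $i$ and all }\p,\q\in\cS,\\
\cE_2:&\quad \big\lVert\tfrac1n\textstyle\sum_i(\Sig_i-\I)\q_i\big\rVert\le\tfrac\gamma k\max_i\norm{\q_i}&&\text{for all }\q_1,\dots,\q_n\in\cS,\\
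\cE_3:&\quad \tfrac1n\textstyle\sum_i\Sig_i\preceq2\I,\\
\cE_4:&\quad \norm{\bP_i\z_i}^2\le m\gamma^2/2&&\text{for all }i.
\end{align*}
Apply Lemma~\ref{lem:net} to each client alone for $\cE_1$, to all clients for $\cE_2$, and to the $mn$ samples viewed as one batch for $\cE_3$. For $\cE_4$, apply~\eqref{eq:chi} conditionally on $\X_i$. The four failure probabilities are at most
\[
2n\,9^{4k}e^{-c_1m\gamma^2/k},\qquad
2\cdot9^{d+2kn}e^{-c_1mn\gamma^2/k^2},\qquad
2\cdot9^{2d}e^{-c_1mn},\qquad
n\,2^{k/2}e^{-m\gamma^2/(8\sigma^2)}.
\]
By~\eqref{eq:m}, both $m\gamma^2/k$ and $m\gamma^2/\sigma^2$ are at least $c_2k^2\log N$, and $mn\ge mn\gamma^2/k^2\ge c_2\max\{kn\log N,d\}$. Since $n\le N$, each of the four probabilities is at most $\beta/5$ when $c_0$ is large. Assume that all four events hold.

\medskip
\noindent\emph{Heads and residuals.} By $\cE_1$ we have $\B^\top\Sig_i\B\succeq\frac12\I$. Since $\B^\top\bu_i=0$, we may write
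\[
\e_i:=(\X_i\B)^\dagger\X_i\bu_i=(\B^\top\Sig_i\B)^{-1}\B^\top(\Sig_i-\I)\bu_i,\qquad \q_i:=\bu_i-\B\e_i\in\cS.
\]
From $\y_i=\X_i\B\bv_i+\X_i\bu_i+\z_i$ we get
\begin{equation}\label{eq:residual}
\w_i=\bv_i+\e_i+(\X_i\B)^\dagger\bP_i\z_i,\qquad
\y_i-\X_i\B\w_i=\X_i\q_i+(\I-\bP_i)\z_i.
\end{equation}
Event $\cE_1$ and~\eqref{eq:basic} give $\norm{\e_i}\le2\gamma\delta$ and $\norm{(\X_i\B)^\dagger}\le\sqrt{2/m}$. Together with $\cE_4$, this yields
\begin{equation}\label{eq:heads}
\norm{\q_i-\bu_i}\le2\gamma\delta,\qquad \norm{\w_i-\bv_i}\le3\gamma,\qquad
\norm{\q_i}\le2\sqrt k\,\delta,\qquad \norm{\w_i}\le2\sqrt k.
\end{equation}
Let $\Q$ have columns $\q_i/\sqrt n$. Substituting the residual from~\eqref{eq:residual} into~\eqref{eq:update} gives
\begin{equation}\label{eq:split}
\D-\bU\V^\top=\big(\Q\W^\top-\bU\V^\top\big)+\frac1n\sum_i(\Sig_i-\I)\q_i\w_i^\top
+\underbrace{\frac1{mn}\sum_i\X_i^\top(\I-\bP_i)\z_i\w_i^\top}_{=:\ \Z}.
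\end{equation}

\noindent\emph{The signal terms.} Bounding spectral norms by Frobenius norms, \eqref{eq:heads} gives $\norm{\Q-\bU}\le2\gamma\delta$ and $\norm{\W-\V}\le3\gamma$. In particular $\norm{\W}\le2\smax$. So the first term of~\eqref{eq:split} has norm at most
\[
\norm{\Q-\bU}\norm{\W}+\norm{\bU}\norm{\W-\V}\le7\gamma\smax\delta.
\]
For every unit vector $\boldsymbol\xi\in\mathbb R^k$, the vectors $(\w_i^\top\boldsymbol\xi)\q_i$ lie in $\cS$ and have norm at most $4k\delta$. By $\cE_2$, the second term has norm at most $4\gamma\delta$.

\medskip
\noindent\emph{The noise term.} Condition on all $\X_i$ and all $\bP_i\z_i$. This determines the four events and, by~\eqref{eq:residual}, the heads $\w_i$. Orthogonal components of an isotropic Gaussian vector are independent, so the vectors $(\I-\bP_i)\z_i$ are conditionally independent with laws $\mathcal N(0,\sigma^2(\I-\bP_i))$. Column $j$ of $\Z$ is therefore a centered Gaussian vector with covariance
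\[
\frac{\sigma^2}{m^2n^2}\sum_i(\w_i)_j^2\,\X_i^\top(\I-\bP_i)\X_i\preceq\frac{8k\sigma^2}{mn}\,\I,
\]
by~\eqref{eq:heads} and $\cE_3$. Apply~\eqref{eq:chi} with $s=\gamma^2n_0/(kn)$ to each of the $k$ columns. We obtain $\norm{\Z}\le\norm{\Z}_F\le\gamma\sqrt{n_0/n}$, except with conditional probability at most
\[
k\,2^{d/2}e^{-mn_0\gamma^2/(32k^2\sigma^2)}\le d\,2^{d/2}e^{-c_2d/32}\le\beta/5.
\]

Adding the three bounds, with probability at least $1-\beta$ we have $\norm{\D-\bU\V^\top}\le11\gamma\smax(\delta+\sqrt{n_0/n})$. Finally, $11\eta\gamma\smax=a/(2\smax)\le a/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Lemma~\ref{lem:gradient} holds whatever the current representation is. Its conclusion therefore holds in all $T$ rounds with probability at least $1-T\beta$. On this event we prove~\eqref{eq:sharp} by induction, together with the bound $\delta_t\le\max\{\delta_0,\frac12\}$, which is trivial for $t=0$.

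If this bound holds at time $t$, then $1-\delta_t^2\ge\min\{E_0,\frac34\}\ge\frac34E_0$. Lemmas~\ref{lem:algebra} and~\ref{lem:gradient} give
\[
\delta_{t+1}\le\Big(1-\frac{3a}2\Big)\delta_t+\frac a2\Big(\delta_t+\sqrt{n_0/n}\Big),
\]
which is~\eqref{eq:sharp}. In turn $\delta_{t+1}\le(1-a)\delta_t+\frac a2\le\max\{\delta_0,\frac12\}$, which completes the induction. Inequality~\eqref{eq:orig} follows because $1-a\le\sqrt{1-a}\le1$.
\end{proof}

\begin{remark}
The argument also settles two points passed over in~\cite[Appendix A]{tziotis}. There, Bernstein's inequality is applied to summands containing the fitted heads as if these summands were independent. Also, the bound $1-\delta_t^2\ge E_0$ is used in every round, although noise can increase the distance. Lemma~\ref{lem:gradient} handles the first point and the induction above handles the second.
\end{remark}

\section{Appendix: The Logarithmic Speedup}\label{app:B}

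Let $b_t$ be the bound on $\delta_t$ obtained by iterating~\eqref{eq:orig} or~\eqref{eq:sharp} from $b_0=1$. In both cases, a round with $n_r$ participants acts by
\begin{equation}\label{eq:rec}
b_{t+1}-f_r=\rho\,(b_t-f_r),\qquad f_r:=2^{-r/2}f_0.
\end{equation}
For~\eqref{eq:orig} we have $\rho=\sqrt{1-a}$ and $f_0=1+1/\rho\in(2,\,2.04)$, and the target is $\epsilon=\hat cf_J$. For~\eqref{eq:sharp} we have $\rho=1-a$ and $f_0=\frac12$. Either way $e^{-2a}\le\rho\le e^{-a/2}$. We also note that
\begin{equation}\label{eq:range}
2\cdot2^{-J/2}<\epsilon<3\cdot2^{-J/2},\qquad L>\log(1+\sqrt2)>0.88,\qquad J\ge5.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:speedup}]
Let $\tau=\lceil2/a\rceil$, so that $\rho^\tau\le\frac12$. We claim that $b_t\le2f_r$ after $\tau$ rounds of stage $r$. For $r=0$ this follows from $b_0\le2f_0$. A later stage starts with $b_t\le2f_{r-1}\le3f_r$, and $\tau$ rounds at least halve any excess over $f_r$.

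The order statistics of exponential times satisfy
\begin{equation}\label{eq:order}
\Ex{\mT_n}=\frac1\lambda\sum_{j=0}^{n-1}\frac1{N-j}.
\end{equation}
A round with $n\le N/2$ thus costs at most $(1+c)/\lambda$, while a full round costs $K:=\Ex{\mT_N}+\mC\ge(\log N)/\lambda$. Hence the stages $r<J$ together cost at most
\begin{equation}\label{eq:early}
J\tau\,\frac{1+c}\lambda=\OO\Big(\frac Ka\cdot\frac{J}{\log N}\Big).
\end{equation}

(a) After $\tau+\lceil2L/a\rceil$ rounds of stage $J$ we have $b_t\le(1+e^{-L})f_J=\epsilon$. Since $J=\OO(\log N)$, adding~\eqref{eq:early} gives $\Ex{T_{\textit{SRPFL}}}=\OO(KL/a)$. For \FedRep{} we have $b_t=f_J+\rho^t(1-f_J)$. This is at most $\epsilon$ only if
\[
2at\ge L+\log(1/f_J-1)\ge L+J/10,
\]
where we used $f_0<2.04$ and $J\ge5$. Thus $\Ex{T_{\textit{FedRep}}}=\Omega(K(L+J)/a)$, and $J=\log_2(N/n_0)$ gives the result.

(b) By the end of stage $J-2$ we have $b_t\le2f_{J-2}=2\cdot2^{-J/2}<\epsilon$. So~\eqref{eq:early} bounds the whole cost of \SRPFL{}. For \FedRep{} we have $b_t\ge\rho^t$, so~\eqref{eq:range} gives $2aT_{FR}\ge\log(1/\epsilon)\ge J/8$. Thus $\Ex{T_{\textit{FedRep}}}=\Omega(KJ/a)$, and the ratio is $\OO(1/\log N)$. Finally, $1/\log N\le2L/(\log N+L)$ because $1/L+1/\log N\le2$.
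\end{proof}

This completes the proofs of both theorems. We close with two supplements that they do not depend on.

\begin{remark}
Theorem~\ref{thm:speedup} also holds for the stage lengths of~\cite{tziotis}. For $1\le r<J$ these are $\lceil2\log(\sqrt2\,\theta_r)/\log\frac1{1-a}\rceil$, where
\[
\theta_r=\frac{\Ex{\mT_{n_{r+1}}}-\Ex{\mT_{n_r}}}{\Ex{\mT_{n_r}}-\Ex{\mT_{n_{r-1}}}}.
\]
By~\eqref{eq:order} we have $\theta_r\ge2$, so each of these stages halves the excess, and stage $0$ needs no rounds. Moreover $\theta_r\le4$ for $r\le J-2$, and $\theta_{J-1}=\OO(\log N)$. Only stage $J-1$ can exceed $\OO(1/a)$ rounds. It costs $\OO(K/a)$ in part~(a) and is never reached in part~(b).
\end{remark}

The second supplement shows that the cost charged to \FedRep{} is also incurred by its actual iterates.

\begin{proposition}\label{prop:actual}
Under the hypotheses of Theorem~\ref{thm:contraction}, let $T$ be an integer with $0\le T<\frac{E_0}{6\kappa^2a}\log(\delta_0/\epsilon)$. With probability at least $1-T\beta$, the iterates of \FedRep{} satisfy $\delta_t>\epsilon$ for all $t\le T$.
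\end{proposition}
\begin{proof}
Since $\norm{\R^{-1}}\le1$, we have $\dist(\B,\B^+)\le\eta\norm{\D}$. As long as $\delta>\epsilon>\sqrt{n_0/N}$, Lemma~\ref{lem:gradient} and~\eqref{eq:basic} give $\eta\norm{\D}\le(\eta\smax^2+a)\delta\le2\eta\smax^2\delta$. By the triangle inequality and $2\eta\smax^2\le\frac14$,
\[
\delta^+\ge(1-2\eta\smax^2)\,\delta\ge e^{-3\eta\smax^2}\delta=e^{-6\kappa^2a/E_0}\,\delta.
\]
The claim follows by induction and a union bound.
\end{proof}

If $\delta_0\ge\sqrt\epsilon$, then on this event \FedRep{} needs $\Omega(E_0J/(\kappa^2a))$ rounds to reach the target. Theorem~\ref{thm:speedup}(b) then holds with that actual number of rounds in place of $T_{FR}$, at the price of a factor $\kappa^2/E_0$. Any such statement needs a lower bound on $\delta_0$, since the initial representation could already meet the target.

\end{document}
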